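# FROM CURVATURE CORRECTIONS TO GLOBAL CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selected training subset can be certified after the fact by adding a curvature correction $D$ to its largest predicted gain. The correction grows quadratically with the number $Q$ of exchanged examples, so such certificates lose their force on large neighbourhoods. We show that this correction can be removed by computation, and that it determines the cost of doing so. For smooth strongly convex training on a pool of $N$ examples, a deterministic algorithm computes a valid upper bound on the regret that is tight to any tolerance $\epsilon$, up to a rounding term. Its cost is $(eN/Q)^{O(D/\epsilon)}$ times a polynomial. The exponent does not involve the dimension and, under a positive curvature margin, is bounded regardless of the size of the gradients. In particular, the global regret of a subset holding a fixed fraction of the pool is computable to any fixed accuracy in polynomial time. The proof combines a one-sided bound at an arbitrary reference weighting with a covering theorem in which the metric changes adversarially at every centre. The method extends to finite nonconvex training. Under the Gap Exponential Time Hypothesis, the exponent is optimal up to a constant factor, already for ridge regression.

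## 1 INTRODUCTION

Data selection chooses $k$ of $N$ examples in the hope that no other choice would train a much better model. Common methods rank examples by local scores (Koh & Liang, 2017; Xia et al., 2024) and leave this hope unchecked. The paper *From Local Scores to Post Hoc Certificates* (Anonymous, 2026), cited below as [LS], asks for a proof that no exchange of at most $Q$ examples improves the target beyond a tolerance.

Their certificate is the largest local prediction plus a correction $D_Q=2P(Q/k)^2$. The constant $P$ measures the upward curvature that the target fails to suppress. The certificate is nearly exact for a few exchanges. The original selection problem, however, allows $Q=k$, where the correction is a constant. The local prediction can also exceed the true regret by an arbitrary factor [LS, Proposition C.6]. Their hardness theorem concerns precision of order $1/(Nk^2)$. It leaves open whether global certification at a fixed tolerance is tractable in high dimension.

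We answer this question and determine the cost. The idea is to bound gains from many reference weightings, which we call anchors. At any anchor, a polynomial-time computation finds a candidate and bounds the advantage of every alternative over it by a squared distance to the anchor. That distance is revealed only after the anchor is chosen, so a net built in advance cannot be used. We prove that a small adaptively chosen set of anchors nevertheless covers every alternative.

1. **Certificates at every radius and tolerance.** Under regional bounds of the kind verified in [LS], we bracket the regret to within $\epsilon+O(Q/k^2)$ in time $(eN/Q)^{O(D_Q/\epsilon)}$ times a polynomial. We also return a subset attaining the lower end (Theorem 3.2). The curvature margin may have either sign.
2. **A covering theorem for changing metrics.** We match the size of Maurey's net, up to a constant in the exponent, when each centre receives its own adversarial metric. The construction is deterministic (Theorem 4.3). It also gives global certificates for finite nonconvex training (Theorem 5.3).
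3. **A matching lower bound.** Under Gap-ETH, the exponent $(D_Q/\epsilon)\log(N/Q)$ is necessary for ridge regression with a strongly convex target (Theorem 6.1).

## 2 Background and Motivation

### 2.1 Background

**Certificates from one reference model.** Infinitesimal jackknife bounds (Giordano et al., 2019; Broderick et al., 2020), the regression audit of Rubinstein & Hopkins (2025), and [LS] control retraining around a single fit. Their slack is set by the instance and cannot be prescribed. We use two ideas from [LS]: target curvature absorbs differences between example Hessians, and endpoint stationarity can be tested against an arbitrary response vector (their Proposition I.5).

**Global guarantees.** For least squares in dimension $d$, Moitra & Rohatgi (2023) solve fractional deletion auditing in time $N^{O(d^3)}$ and rule out exact algorithms with time $N^{o(d)}$ under ETH. Their approximation algorithms are also exponential in $d$. Guarantees for selection methods use submodularity or weak submodularity (Killamsetty et al., 2021; Cai et al., 2026), or compare with greedy search (Weiner et al., 2026). Jeyakumar et al. (2016) give asymptotically convergent relaxations for polynomial bilevel programs. We know of no earlier approximation scheme for general strongly convex data selection with a dimension-free exponent.

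**Sampling and regularity.** Maurey's argument (Pisier, 1981) gives small nets for a fixed Euclidean image of the simplex. Such sampling arguments underlie approximation schemes for bilinear and fixed-degree objectives (Barman, 2015; Bernasconi et al., 2026). Dense constraint problems admit schemes with exponent $O(1/\epsilon^2)$ (Mathieu & Schudy, 2008; Bender & Krauthgamer, 2026). Our covering proof combines Maurey's sampling, the multiplicative updates used to fool adaptive tests (Trevisan et al., 2009; Hardt & Rothblum, 2010), and weighted majority (Littlestone & Warmuth, 1994).

### 2.2 Motivation

One might try to cover the set of retrained models by small balls and apply a local certificate in each. The number of balls is not controlled by $P$. For $\ell_i(\theta)=\frac12\|\theta-\sqrt k\,e_i\|^2$ and $N=2k$, exponentially many retrained models lie at constant distance from each other. Yet all Hessians agree, so a convex target needs no correction. To obtain the exponent $D_Q/\epsilon$, the concave part of the problem must be optimized, and only the remaining part may be enumerated.

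## 3 Global Decisions after Retraining

### 3.1 Decision target and regional constants

For $\theta\in\mathbb R^d$ and a probability vector $w$ on $[N]$, put

$$L(\theta,w)=\sum_iw_i\ell_i(\theta)+r_0(\theta),\qquad \theta(w)=\arg\min_\theta L(\theta,w),\qquad F(w)=-R(\theta(w)),$$

where $R$ is the target loss. A size-$k$ subset $T$ has weights $w_T=\mathbf 1_T/k$. Fix the returned subset $S$, its model $\theta_S=\theta(w_S)$, and a radius $1\le Q\le\min(k,N-k)$. The gain of $w$ is $\Delta(w)=F(w)-F(w_S)$.

A $q$-exchange is a size-$k$ set $T$ with $|T\setminus S|=q$. With $\tau_q=q/k$, the convex hull of their weights is

$$\mathcal W_q=\Big\{w:\ 0\le w_i\le 1/k,\ \ \sum_iw_i=1,\ \ \sum_{i\notin S}w_i=\tau_q\Big\}.$$

Write $\mathcal W=\bigcup_{q=0}^Q\mathcal W_q$. The regret and its fractional version are

$$\mathrm{Reg}_Q(S)=\max_{|T|=k,\ |T\setminus S|\le Q}\Delta(w_T),\qquad \overline{\mathrm{Reg}}_Q(S)=\max_{w\in\mathcal W}\Delta(w).$$

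The largest radius gives the global regret $\mathrm{Reg}(S)$. Derivatives of $L$ are taken in $\theta$, and unmarked norms are Euclidean or operator norms.

**Assumption 3.1 (Regional geometry).** The functions $\ell_i,r_0$ are $C^3$ and $R$ is $C^2$. A known compact convex set $\Theta$ contains $\theta(w)$ for all $w\in\mathcal W$. Known constants $\lambda,a,\beta,\gamma>0$ and $m\in\mathbb R$ satisfy

$$\begin{aligned}\nabla^2L(\theta,w)&\succeq\lambda I,&\quad \nabla^2R(\theta)-\nabla^3L(\theta,w)[v]&\succeq mI,\\ \|\nabla\ell_i(\theta)-\nabla\ell_j(\theta)\|&\le\gamma,&\quad \|(\nabla^2\ell_i(\theta)-\nabla^2\ell_j(\theta))v\|&\le\beta\end{aligned}$$

for all $\theta\in\Theta$, $w\in\mathcal W$, $\|v\|\le a$ and $i,j$. Moreover, $\|\nabla R(\theta)\|\le a\lambda$ whenever $\theta\in\Theta$ and $R(\theta)\le R(\theta_S)$.

The margin $m$ may be negative. Following [LS, Theorem 4.2], define

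$$\bar z=\frac{\gamma}{2\lambda},\qquad P=\max_{0\le z\le\bar z}\{\beta z-mz^2\},\qquad D_q=2P\tau_q^2.\tag{1}$$

If $m>0$, then $P\le\beta^2/(4m)$ however large the gradients are. The regional verification in [LS] implies Assumption 3.1. The resulting $P$ is at most their computed constant when their margin is nonnegative, and otherwise exceeds it by at most the Hessian condition bound of their region (Appendix C.1).

We count real arithmetic operations, evaluations of $R$ and of first and second derivatives, and projections onto $\Theta$. Put $\kappa=\max\{0,\beta/\gamma-m/\lambda\}$. Let $B$ be a known bound, over $\Theta\times\mathcal W$, on

$$a\|\nabla L\|+\operatorname{diam}(\Theta)\big(\|\nabla R\|+a\|\nabla^2L\|+\kappa\|\nabla L\|\big).$$

This scale enters the running time only polynomially. The letter $C$ denotes absolute constants.

### 3.2 The main certificate

**Theorem 3.2 (Certification at every radius and tolerance).** *Under Assumption 3.1, for every $\epsilon>0$ a deterministic algorithm computes a number $U$ and weights $\bar w\in\mathcal W$ with*

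$$\boxed{\ \mathrm{Reg}_Q(S)\le U\le\Delta(\bar w)+\epsilon\quad\text{in time}\quad (eN/Q)^{CD_Q/\epsilon}\cdot\mathrm{poly}(N,d,B/\epsilon).\ }\tag{2}$$

*Suppose also that $\Lambda\ge0$ and $D^2F(w)[y,y]\ge-\Lambda\|y\|_1^2$ along all segments in each $\mathcal W_q$. Then at most $2N$ weighted retrainings turn $\bar w$ into a size-$k$ subset $T$ with $|T\setminus S|\le Q$ and*

$$U-\epsilon-2\Lambda Q/k^2\ \le\ \Delta(w_T)\ \le\ \mathrm{Reg}_Q(S)\ \le\ U.\tag{3}$$

For global regret the time is at most $(eN/k)^{CP/\epsilon}\,\mathrm{poly}(N,d,B/\epsilon)$, and the rounding term is at most $2\Lambda/k$. Some rounding term is necessary unless $\mathsf P=\mathsf{NP}$, because the hard instances of [LS, Theorem C.4] have identical Hessians and allow arbitrarily small $P$.

## 4 From Anchor Bounds to a Global Certificate

A *unit family* is a list $b=(b_1,\dots,b_N)$ of vectors of norm at most one in some Euclidean space. It defines the seminorm $\|y\|_b=\|\sum_iy_ib_i\|$ on $\mathbb R^N$.

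### 4.1 A one-sided bound at any anchor

**Definition 4.1.** An *anchor bound* at $\hat w\in\mathcal W_q$, with constant $P$ and accuracy $\eta$, consists of a number $u$, a point $\bar w\in\mathcal W_q$ and a unit family $b$ such that

$$u\le\max\{0,\Delta(\bar w)\},\qquad \Delta(w)\le u+\eta+2P\|w-\hat w\|_b^2\quad\text{for all }w\in\mathcal W_q.\tag{4}$$

**Proposition 4.2.** *Under Assumption 3.1, an anchor bound with the constant $P$ of (1) can be computed at any $\hat w\in\mathcal W_q$ in time $\mathrm{poly}(N,d,B/\eta)$.*

The bound has no linear term, so an overestimated local prediction costs nothing. The construction (Appendix A) moves a probe model through $\Theta$. At each probe it finds a response vector by repeatedly sorting local scores. The anchor supplies the direction in which the probe moves, and the family $b$ records how the examples differ along the way.

### 4.2 Covering when the metric depends on the centre

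The family in (4) depends on $\hat w$, and we assume no continuity of this dependence. We therefore let an adversary choose it.

**Theorem 4.3 (Adaptive covering).** *Fix $1\le q\le Q$ and $s\ge1$. Suppose an oracle answers each query $\hat w\in\mathcal W_q$ with an arbitrary unit family $b(\hat w)$ in $\mathbb R^{d'}$. A deterministic procedure makes at most $(eN/q)^{Cs}$ queries, after which every $q$-exchange $T$ has a queried anchor with*

$$\|w_T-\hat w\|_{b(\hat w)}^2\le\tau_q^2/s.$$

*Its running time is $(eN/q)^{Cs}\,\mathrm{poly}(N,d')$.*

The procedure (Appendix B) grows a binary tree. Each node holds an anchor and a weighted dictionary of sparse samples, and chooses one test. If the test separates an uncovered exchange from the anchor, the left child moves the anchor toward that exchange. Otherwise the right child increases the relative weight of that exchange's samples. Each kind of progress can occur only $O(s\log(eN/q))$ times.

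### 4.3 Computing the certificate

*Proof of Theorem 3.2.* For each $1\le q\le Q$, run Theorem 4.3 with $s=\max\{1,2D_q/\epsilon\}$. Answer its queries by Proposition 4.2 with $\eta=\epsilon/2$. Let $u^*$ be the maximum of zero and all numbers $u$ obtained, and return $U=u^*+\epsilon$. Return the associated $\bar w$ if $u^*>0$, and $w_S$ otherwise. The first part of (4) gives $U\le\Delta(\bar w)+\epsilon$.

For a $q$-exchange $T$, its covering anchor gives

$$\Delta(w_T)\le u^*+\epsilon/2+2P\tau_q^2/s\le U.$$

Since $q^2\log(eN/q)$ increases on $[1,N]$, each factor $(eN/q)^{Cs}$ is at most $(eN)^C(eN/Q)^{2CD_Q/\epsilon}$. This proves (2). Lemma A.3 gives (3). ∎

## 5 Instances and Finite Training

### 5.1 Softmax heads and relative error

For ridge-softmax heads with features in the unit ball, the all-radius guarantee of [LS, Corollary C.20] requires $\lambda>64$, a quadratic target with a small gradient, and a subset that is top-$k$ under its own scores. The next result needs no smallness or top-$k$ condition, and it treats the cross-entropy target.

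**Corollary 5.1.** *Consider softmax regression with any ridge $\lambda>0$ and a cross-entropy target, with all features in the unit ball. Put $P=\lambda^{-2}+2\sqrt2\,\lambda^{-3}$. For any $S$, one can compute $U$ and a size-$k$ subset $T$ with*

$$U-\epsilon\le\Delta(w_T)\le\mathrm{Reg}(S)\le U$$

*using $(eN/k)^{CP/\epsilon}\,\mathrm{poly}(N,d,1/\lambda,1/\epsilon)$ operations and retrainings.*

When $\lambda$ and $k/N$ are fixed, the cost remains polynomial at $\epsilon=1/\log N$. The slack of the global certificate then tends to zero in every dimension.

With a positive margin, the error can be made relative to the remaining target loss.

**Corollary 5.2.** *Let $\ell_i,r_0$ be quadratic with $\lambda I\preceq\nabla^2(\ell_i+r_0)\preceq K_1\lambda I$, and let $mI\preceq\nabla^2R\preceq K_2mI$ with $m>0$. Suppose $E=R(\theta_S)-\min R>0$. Then (2) holds for global regret with tolerance $\epsilon E$, and its exponential factor is at most $(eN/k)^{CK_1^2K_2/\epsilon}$.*

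In ridge regression, this exponent does not depend on the labels.

### 5.2 Finite update maps

Consider training rules of the form

$$z_{t+1}=\Phi_{t,w}(z_t),\qquad \Phi_{t,w}=\sum_iw_i\Phi_{t,i},\qquad F(w)=-R(z_K),\tag{5}$$

with $z_0$ fixed. An optimizer step is a pair of such maps. The first appends the weighted gradient to the state, and the second, which is the same for all $i$, updates the parameters and buffers. This covers full-batch gradient descent, momentum and smoothed Adam on nonconvex networks.

Assume that convex sets $Z_t$ contain $z_t(w)$ for all $w\in\mathcal W$, and that the following known bounds hold on them for all $w\in\mathcal W$ and $i,j$:

- $\|D\Phi_{t,w}\|\le A_t$, and $D\Phi_{t,w}$ is $\rho_t$-Lipschitz;
- $\|\Phi_{t,i}-\Phi_{t,j}\|\le\gamma_t$ and $\|D\Phi_{t,i}-D\Phi_{t,j}\|\le\zeta_t$;
- $\|\nabla R\|\le a_K$, and $\nabla R$ is $\rho_K$-Lipschitz.

Set $c_0=0$, $c_{t+1}=A_tc_t+\gamma_t$, $a_t=A_ta_{t+1}$, and

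$$P_K=\tfrac12\rho_Kc_K^2+\sum_{t<K}a_{t+1}\big(\zeta_tc_t+\tfrac12\rho_tc_t^2\big).$$

This is twice the constant of [LS, Theorem B.17] evaluated with these diameters. Like that constant, it can grow exponentially with $K$.

**Theorem 5.3.** *For the rule (5), both conclusions of Theorem 3.2 hold with $P=P_K$ and $\Lambda=2P_K$. The polynomial factor is in $N$, $K$, the state dimension and $P_K/\epsilon$.*

Appendix C proves the results of this section.

## 6 A Matching Computational Boundary

Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts that, for some $c>0$, no $O(2^{cn})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a $c$ fraction of the clauses.

**Theorem 6.1 (The exponent is optimal).** *Assume Gap-ETH. There are constants $c,P_0,B_0>0$ with the following property. Fix any integers $h\ge1$ and $1\le j\le2^h$. Consider ridge regression instances with a strongly convex quadratic target, $k=jQ$ and $N-k=2^hQ$, that satisfy Assumption 3.1 with $P=P_0$ and $B=B_0$. No deterministic algorithm computes, for all these instances and all $\epsilon>0$, a number $U$ with*

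$$\mathrm{Reg}_Q(S)\le U\le\overline{\mathrm{Reg}}_Q(S)+\epsilon$$

*in time $(N/Q)^{cD_Q/\epsilon}\,\mathrm{poly}(N,d,1/\epsilon)$.*

The constant $c$ does not depend on $h$ or $j$. The theorem therefore matches (2) in the tolerance, the exchanged fraction $Q/k$ and the ratio $N/Q$ simultaneously. In the hard instances $Q/k^2=o(\epsilon)$, so the difficulty does not come from rounding. The proof is in Appendix D.

## 7 Conclusion

The curvature correction of [LS] measures the complexity of certification. Bounding regret to tolerance $\epsilon$ takes time $\exp(\Theta((D_Q/\epsilon)\log(eN/Q)))$ up to polynomial factors, with the lower bound conditional on Gap-ETH. Global certification is therefore tractable at any fixed tolerance, in any dimension, when the curvature constants are bounded. The absolute constants in our covering proof are large, and we make no claim of practical speed. The guarantees concern the given target $R$ and require valid regional bounds.

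## A Anchor bounds and rounding

Put $m'=m+2\kappa\lambda$ and $\beta'=\beta+\kappa\gamma$. The first lemma writes both branches of the envelope (1) as one ratio.

**Lemma A.1.** *We have $m'>0$ and $\beta'^2/(4m')=P$.*

*Proof.* If $\kappa=0$, then $0<\beta\le2m\bar z$. Hence $m>0$, the peak $\beta/(2m)$ lies in $[0,\bar z]$, and $P=\beta^2/(4m)$.

If $\kappa>0$, then $\beta>2m\bar z$. The function in (1) is increasing on $[0,\bar z]$, so $P=\beta\bar z-m\bar z^2>0$. Substitution gives $m'=\beta/\bar z-m=P/\bar z^2$ and $\beta'=2\bar zm'$, which proves the claim. ∎

Write $g(\theta,w)=\nabla L(\theta,w)$ and define

$$c(\theta,v,w)=R(\theta)-\langle v,g(\theta,w)\rangle,\qquad G(\theta,v,w)=\nabla R(\theta)-\nabla^2L(\theta,w)v+\kappa\,g(\theta,w).$$

**Lemma A.2 (Bounds from a probe).** *For $\theta\in\Theta$, $\|v\|\le a$, $w\in\mathcal W$ and $y=\theta(w)-\theta$,*

$$R(\theta(w))\ge c(\theta,v,w)+\langle G(\theta,v,w),y\rangle+\tfrac{m'}2\|y\|^2,\tag{6}$$

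$$\min\{R(\theta(w)),R(\theta_S)\}\le R(\theta)+a\|g(\theta,w)\|.\tag{7}$$

*Proof.* The function $c(\cdot,v,w)$ has Hessian at least $mI$ on $\Theta$. It equals $R$ at $\theta(w)$, where $g(\cdot,w)$ vanishes. Therefore

$$R(\theta(w))\ge c(\theta,v,w)+\langle\nabla R(\theta)-\nabla^2L(\theta,w)v,\,y\rangle+\tfrac m2\|y\|^2.$$

Strong convexity of $L(\cdot,w)$ on $\Theta$ gives $0\ge\langle g(\theta,w),y\rangle+\lambda\|y\|^2$. Adding $\kappa$ times this inequality proves (6).

The same inequality gives $\|y\|\le\|g(\theta,w)\|/\lambda$. By Assumption 3.1, the function $\min\{R,R(\theta_S)\}$ is $a\lambda$-Lipschitz on the convex set $\Theta$. This proves (7). ∎

*Proof of Proposition 4.2.* We use the regret bound of projected online gradient descent (Zinkevich, 2003). Take a compact convex set of diameter $\rho$ and adaptively chosen vectors $G_1,\dots,G_J$ of norm at most $M$. With step size $\rho/(M\sqrt J)$, the iterates $x_j$ satisfy $\frac1J\sum_j\langle G_j,x_j-x\rangle\le\rho M/\sqrt J$ for every $x$ in the set. In both uses below $\rho M\le2B$, so $J=\lceil(4B/\eta)^2\rceil$ makes this at most $\eta/2$.

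*A response at a fixed probe.* Fix $\theta\in\Theta$. We solve a bilinear game by playing online learning against best responses, as in Freund & Schapire (1999). Run $J$ steps of online gradient ascent in $v$, over the ball of radius $a$, on the functions $c(\theta,\cdot,w^l)$. Here $w^l$ minimizes $c(\theta,v^l,\cdot)$ over $\mathcal W_q$, and is found by sorting the scores $\langle v^l,\nabla\ell_i(\theta)\rangle$. Let $v$ and $w'$ be the averages of the $v^l$ and the $w^l$. Since $c$ is affine in each of its last two arguments,

$$R(\theta)+a\|g(\theta,w')\|=\max_{\|v'\|\le a}c(\theta,v',w')\le\frac1J\sum_lc(\theta,v^l,w^l)+\frac\eta2\le\min_{w\in\mathcal W_q}c(\theta,v,w)+\frac\eta2.\tag{8}$$

*Moving the probe.* Start at $\theta_1=\theta_S$. At $\theta_j$, compute a pair $(v_j,w'_j)$ satisfying (8), and write $G_j(w)=G(\theta_j,v_j,w)$. Obtain $\theta_{j+1}$ by an online gradient step on $\Theta$ with the vector $G_j(\hat w)$. After $J$ steps, let

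$$u=\max_{j\le J}\big\{R(\theta_S)-R(\theta_j)-a\|g(\theta_j,w'_j)\|\big\},$$

and let $\bar w$ be the point $w'_j$ at a maximizing index. By (7), $u\le\max\{0,\Delta(\bar w)\}$.

*The upper bound.* Fix $w\in\mathcal W_q$ and put $y_j=\theta(w)-\theta_j$. By (6), (8) and completion of the square,

$$\begin{aligned}\Delta(w)&\le u+\tfrac\eta2-\langle G_j(w),y_j\rangle-\tfrac{m'}2\|y_j\|^2\\&\le u+\tfrac\eta2+\langle G_j(\hat w),\theta_j-\theta(w)\rangle+\frac{\|G_j(w)-G_j(\hat w)\|^2}{2m'}.\end{aligned}$$

Average over $j$. Since $\theta(w)\in\Theta$, the inner products average to at most $\eta/2$.

For the last term, put $f_{ji}=\kappa\nabla\ell_i(\theta_j)-\nabla^2\ell_i(\theta_j)v_j$. Then $\|f_{ji}-f_{j1}\|\le\beta'$. Because $w-\hat w$ sums to zero,

$$G_j(w)-G_j(\hat w)=\sum_i(w_i-\hat w_i)(f_{ji}-f_{j1}).$$

The stacked vectors $b_i=(f_{ji}-f_{j1})_{j\le J}/(\beta'\sqrt J)\in\mathbb R^{Jd}$ form a unit family that does not depend on $w$. The last term averages to $\beta'^2\|w-\hat w\|_b^2/(2m')$, which equals $2P\|w-\hat w\|_b^2$ by Lemma A.1. ∎

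The next lemma applies pipage rounding (Ageev & Sviridenko, 2004).

**Lemma A.3.** *Suppose $F(w)+\Lambda\|w\|^2$ is convex along every segment of $\mathcal W_q$ parallel to some $e_i-e_j$. From $\bar w\in\mathcal W_q$, at most $2N$ evaluations of $F$ give a $q$-exchange $T$ with $F(w_T)\ge F(\bar w)-2\Lambda q/k^2$.*

The curvature hypothesis of Theorem 3.2 implies this convexity, since $\|e_i-e_j\|_1^2=4=2\|e_i-e_j\|^2$.

*Proof.* The vector $x=k\bar w\in[0,1]^N$ has integer sums on $S$ and on its complement. A fractional coordinate $i$ therefore has a fractional partner $j$ on the same side. Take the maximal feasible segment through the current point in direction $e_i-e_j$, and move to the endpoint with larger $F+\Lambda\|\cdot\|^2$. This function does not decrease, and one more coordinate becomes integral. After at most $N$ moves we reach some $w_T$, and

$$F(\bar w)-F(w_T)\le\Lambda\Big(\frac1k-\|\bar w\|^2\Big)=\frac\Lambda{k^2}\sum_ix_i(1-x_i)\le\frac{2\Lambda q}{k^2}.$$

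The last step uses $\sum_{i\notin S}x_i=\sum_{i\in S}(1-x_i)=q$. ∎

## B Proof of the adaptive covering theorem

### B.1 Exchanges as distributions

Put $n=2q\le N$. Let $\sigma_i=-1$ on $S$ and $\sigma_i=1$ elsewhere. The formula $w_i=(w_S)_i+2\tau_q\sigma_ip_i$ identifies $\mathcal W_q$ with

$$\Pi=\{p:\ 0\le p_i\le1/n,\ \ p(S)=p(S^c)=1/2\}.$$

A $q$-exchange becomes the uniform distribution on the $n$ exchanged examples. After replacing $b_i$ by $\sigma_ib_i$, the distance to be bounded equals $2\tau_q\|p-\hat p\|_b$.

Set $r=\lceil4\cdot10^6s\rceil$. If $r\ge n$, query all $q$-exchanges. There are at most $\binom Nn\le(eN/n)^r$ of them, so we are done. Assume from now on that $r<n$.

### B.2 A dictionary of sparse samples

Choose a prime $N'\in[N,2N]$. Put $\rho=\lceil rN'/n\rceil/N'\le1$ and $\mu=n\rho\in[r,r+1]$. For a seed $\omega\in\mathbb Z_{N'}^2$, let

$$I_\omega=\{i\in[N]:\ (\omega_1+\omega_2i\bmod N')<\rho N'\}.$$

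For a uniform seed, the events $i\in I_\omega$ are pairwise independent and have probability $\rho$.

The dictionary $\mathcal X$ consists of the pairs $(\omega,A)$ with $A\subseteq I_\omega$, $|I_\omega|\le2\rho N$ and $|A|\le2\mu$. Each entry carries the vector $x=\mathbf 1_A/\mu$, whose coordinates sum to at most 2. The standard bound on binomial sums gives

$$|\mathcal X|\le N'^2M,\qquad M=(eN/n)^{2\mu}.$$

Let $p$ be uniform on an $n$-set $E$. Its *sample* under $\omega$ is the pair $(\omega,E\cap I_\omega)$, with vector $x^\omega_i=p_i\mathbf 1\{i\in I_\omega\}/\rho$. Pairwise independence gives, for any vectors $y_i$,

$$\mathbb E_\omega\Big\|\sum_i(x_i^\omega-p_i)y_i\Big\|^2\le\frac1\mu\sum_ip_i\|y_i\|^2.\tag{9}$$

By Chebyshev's inequality, each of the two size conditions fails with probability at most $1/\mu$. Hence the sample lies in $\mathcal X$ for at least 99% of the seeds.

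### B.3 Tests

Put $\chi=100/\mu$ and $\delta=\sqrt{2000\chi}$. Fix an anchor $\hat p\in\Pi$ and its family $b$. A *test* is a vector $\phi\in[-1,1]^N$, and $\phi^2$ denotes its coordinatewise square. The test *flags* a vector $x$ if

$$\|x-\hat p\|_b\le\delta\qquad\text{or}\qquad\psi(x):=\langle x-\hat p,\phi\rangle-\langle x+\hat p,\phi^2\rangle\ge\chi.$$

**Lemma B.1.** *For any positive weights on $\mathcal X$, a test that flags at least $1/16$ of the total weight can be found in time $|\mathcal X|\,\mathrm{poly}(N,d')$.*

*Proof.* Take an explicit multiset of $\mathrm{poly}(d')$ vectors $\xi\in\{\pm1\}^{d'}$ whose coordinates are uniform and 4-wise independent (Alon et al., 1986). Adjoin their negatives. Each $\xi$ defines the test $\phi_i=\operatorname{clip}(\alpha\langle\xi,b_i\rangle)$, where $\alpha=\delta/480$ and clipping is to $[-1,1]$. By averaging, it suffices to show that each entry of $\mathcal X$ is flagged by at least $1/16$ of these tests.

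This is immediate if $\|x-\hat p\|_b\le\delta$. Otherwise put

$$Z=\sum_i(x_i-\hat p_i)\langle\xi,b_i\rangle,\qquad V=\sum_i(x_i+\hat p_i)\langle\xi,b_i\rangle^2.$$

We have $\mathbb EZ^2=\|x-\hat p\|_b^2>\delta^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr(|Z|\ge\delta/2)\ge3/16$, so $\Pr(Z\ge\delta/2)\ge3/32$ by symmetry. Also $\mathbb EV\le3$, so $\Pr(V>96)\le1/32$. Thus $Z\ge\delta/2$ and $V\le96$ hold together with probability at least $1/16$.

For real $y$, we have $|y-\operatorname{clip}y|\le y^2/4$ and $(\operatorname{clip}y)^2\le y^2$. On the event above,

$$\psi(x)\ge\alpha Z-\tfrac54\alpha^2V\ge\frac{\delta^2}{960}-\frac{\delta^2}{1920}\ge\chi.\qquad∎$$

**Lemma B.2.** *Let $p$ be a $q$-exchange with $\|p-\hat p\|_b>2\delta$. For every test $\phi$, either*

$$\langle p-\hat p,\phi\rangle-\langle\hat p,\phi^2\rangle\ge\chi/2,\tag{10}$$

*or $\phi$ flags at most $1/32$ of the samples of $p$ that lie in $\mathcal X$.*

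*Proof.* If $\|x^\omega-\hat p\|_b\le\delta$, then $\|x^\omega-p\|_b>\delta$. By (9), this has probability at most $1/(\mu\delta^2)\le0.01$.

Suppose (10) fails, and put $\upsilon=\langle p,\phi^2\rangle$. If $\psi(x^\omega)\ge\chi$, subtracting the left side of (10) gives

$$\langle x^\omega-p,\ \phi-\phi^2\rangle>\chi/2+\upsilon.$$

Since $(\phi_i-\phi_i^2)^2\le4\phi_i^2$, the left side has second moment at most $4\upsilon/\mu$ by (9). This event therefore has probability at most

$$\frac{4\upsilon}{\mu(\chi/2+\upsilon)^2}\le\frac2{\mu\chi}=0.02.$$

Among the samples in $\mathcal X$, the flagged fraction is at most $0.03/0.99<1/32$. ∎

### B.4 The tree

A node holds a strictly positive anchor $\hat p\in\Pi$ and weights $\nu$ on $\mathcal X$. At the root, $\nu\equiv1$, and $\hat p$ equals $1/(2k)$ on $S$ and $1/(2(N-k))$ elsewhere. At each node, query $\hat p$, choose $\phi$ by Lemma B.1, and create two children.

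- The **left child** keeps $\nu$. Its anchor minimizes $\mathrm{KL}(\cdot\,\|\,\tilde p)$ over $\Pi$, where $\tilde p$ is the distribution with $\tilde p_i\propto\hat p_ie^{\phi_i}$.
- The **right child** keeps $\hat p$ and halves the weight of every flagged entry.

The left anchor has coordinates $\min\{1/n,\,c\tilde p_i\}$, with one constant $c>0$ on $S$ and another on $S^c$. It is strictly positive and is found by sorting. Grow the tree to depth

$$H=\Big\lfloor\frac\mu{50}\log\frac Nn+105\log(2M)\Big\rfloor+1=O\big(s\log(eN/q)\big).$$

There are fewer than $2^{H+1}$ nodes. With the bound on $|\mathcal X|$, this gives the stated query and time bounds.

Fix a $q$-exchange $p$. Suppose that $\|p-\hat p\|_b>2\delta$ at every node. Walk down from the root, going left when (10) holds and right otherwise. We bound the number of moves of each kind.

*Left moves.* At the root, $\mathrm{KL}(p\|\hat p)=\frac12\log\frac kq+\frac12\log\frac{N-k}q\le\log\frac Nn$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ and (10) give

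$$\mathrm{KL}(p\|\tilde p)-\mathrm{KL}(p\|\hat p)=\log\langle\hat p,e^\phi\rangle-\langle p,\phi\rangle\le-\chi/2.$$

Relative entropy projection onto a closed convex set containing $p$ does not increase $\mathrm{KL}(p\|\cdot)$ (Csiszár, 1975). Right moves leave the anchor unchanged. So there are at most $(2/\chi)\log(N/n)=(\mu/50)\log(N/n)$ left moves.

*Right moves.* Each right move removes at least $1/32$ of the total weight. After $j$ of them, the total is at most $N'^2Me^{-j/32}$. The samples of $p$ form at least $0.99N'^2$ distinct entries of $\mathcal X$. By Lemma B.2, they have been halved at most $j/32$ times on average. By Jensen's inequality, their weight is at least $0.99N'^2\,2^{-j/32}$. Comparing the two bounds gives

$$j\le\frac{32\log(2M)}{1-\log2}\le105\log(2M).$$

The walk therefore makes fewer than $H$ moves, a contradiction. Hence some node has $\|p-\hat p\|_b\le2\delta$. In the original weights, its squared distance to the exchange is at most

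$$16\tau_q^2\delta^2=3.2\cdot10^6\,\tau_q^2/\mu\le\tau_q^2/s.\qquad∎$$

## C Regional constants and finite updates

### C.1 Comparison with the verified region of [LS]

Assume the hypotheses of [LS, Theorem C.12] at radius $Q$. Use coordinates in which the training Hessian at $(\theta_S,w_S)$ is the identity, and let $\Theta$ be their tube. In the notation of that theorem and their Lemma C.17, the estimates on the tube give Assumption 3.1 with

$$\lambda=\underline h_Q,\qquad a=a_Q/\underline h_Q,\qquad m=\overline h_Q\,\underline m_Q,\qquad\beta=\underline h_Q^{1/2}\,\overline\beta_Q,\qquad\gamma=\underline h_Q^{1/2}\,\bar\gamma_Q.$$

A vanishing constant may be replaced by an arbitrarily small positive one. Rescaling $z$ in (1) gives

$$P=\max_{0\le z\le\bar\gamma_Q/2}\big\{\overline\beta_Qz-(\overline h_Q/\underline h_Q)\,\underline m_Qz^2\big\}.$$

Their constant $P_Q$ is the same expression without the factor $\overline h_Q/\underline h_Q\ge1$. So $P\le P_Q$ if $\underline m_Q\ge0$, and $P\le(\overline h_Q/\underline h_Q)P_Q$ otherwise.

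### C.2 The two corollaries

*Proof of Corollary 5.1.* For features in the unit ball, the softmax loss satisfies

$$\|\nabla\ell\|\le\sqrt2,\qquad0\preceq\nabla^2\ell\preceq I/2,\qquad|\nabla^3\ell[u,u,v]|\le\|u\|^2\|v\|$$

[LS, proof of Lemma C.19]. By stationarity, all minimizers lie in the ball $\Theta$ of radius $\sqrt2/\lambda$. Assumption 3.1 holds with $a=\sqrt2/\lambda$, $m=-a$, $\beta=a/2$ and $\gamma=2\sqrt2$. Then $\bar z=a$, formula (1) gives the stated $P$, and $B=\mathrm{poly}(1/\lambda)$.

For a direction $y$ with zero sum, [LS, Theorem A.1] gives

$$D^2F[y,y]=-u^\top\nabla^2R\,u+\nabla^3L[u,u,v]-2\Big\langle\sum_iy_i\nabla^2\ell_i\,v,\ u\Big\rangle,$$

where $u=(\nabla^2L)^{-1}\sum_iy_i\nabla\ell_i$ and $v=(\nabla^2L)^{-1}\nabla R$. Here $\|u\|\le\bar z\|y\|_1$, $\|v\|\le a$ and $\|\sum_iy_i\nabla^2\ell_iv\|\le\beta\|y\|_1/2$. So $\Lambda=\bar z^2/2+P\le2P$ is valid.

If $k\ge8P/\epsilon$, apply (3) with tolerance $\epsilon/2$. Otherwise retrain all $\binom Nk\le(eN/k)^{8P/\epsilon}$ subsets. ∎

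*Proof of Corollary 5.2.* Let $\Theta$ be any ball containing all minimizers. Third derivatives of $L$ vanish, so the margin is $m$. Smoothness gives $\|\nabla R\|^2\le2K_2mE$ wherever $R\le R(\theta_S)$. We may therefore take $a\lambda=\sqrt{2K_2mE}$ and $\beta=K_1a\lambda$. Then $P\le\beta^2/(4m)=K_1^2K_2E/2$. ∎

### C.3 Proof of Theorem 5.3

Fix $\hat w\in\mathcal W_q$ with trajectory $\hat z_t$. Define adjoints by $v_K=\nabla R(\hat z_K)$ and $v_t=D\Phi_{t,\hat w}(\hat z_t)^\top v_{t+1}$, so that $\|v_t\|\le a_t$. For $w\in\mathcal W_q$, put $y=w-\hat w$, $e_t=z_t(w)-\hat z_t$, and

$$f_t=\sum_iy_i\Phi_{t,i}(\hat z_t),\qquad f'_t=\sum_iy_i\,D\Phi_{t,i}(\hat z_t)^\top v_{t+1}.$$

Then $e_{t+1}=\Phi_{t,w}(z_t)-\Phi_{t,w}(\hat z_t)+f_t$. It follows that $\|e_{t+1}\|\le A_t\|e_t\|+\|f_t\|$ and

$$\big|\langle v_{t+1},e_{t+1}\rangle-\langle v_t,e_t\rangle-\langle v_{t+1},f_t\rangle\big|\le\|f'_t\|\|e_t\|+\tfrac12a_{t+1}\rho_t\|e_t\|^2.$$

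Define the score vector $h$ by $\langle h,y\rangle=-\sum_{t<K}\langle v_{t+1},f_t\rangle$. Summing over $t$ and expanding $R$ at $\hat z_K$ gives

$$|F(w)-F(\hat w)-\langle h,y\rangle|\le\tfrac12\rho_K\|e_K\|^2+\sum_{t<K}\big(\|f'_t\|\|e_t\|+\tfrac12a_{t+1}\rho_t\|e_t\|^2\big).$$

Since $y$ sums to zero, we may subtract the term $i=1$ from every vector in the sums defining $f_t$ and $f'_t$. Thus $\|f_t\|$ and $\|f'_t\|$ are $\gamma_t$ and $\zeta_ta_{t+1}$ times seminorms of $y$ given by unit families. These families depend only on $\hat w$.

A convex combination of squares of such seminorms is again such a square, by stacking the scaled families. Induction and Jensen's inequality therefore bound $\|e_t\|$ by $c_t$ times such a seminorm. Bounding each product of two seminorms by the mean of their squares, we obtain one explicit unit family $b$ with

$$|F(w)-F(\hat w)-\langle h,w-\hat w\rangle|\le P_K\|w-\hat w\|_b^2\qquad\text{for all }w\in\mathcal W_q.\tag{11}$$

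Maximize the concave quadratic $\Delta(\hat w)+\langle h,w-\hat w\rangle-P_K\|w-\hat w\|_b^2$ over $\mathcal W_q$ to accuracy $\eta$. This takes $O(1+P_K/\eta)$ Frank–Wolfe steps (Jaggi, 2013). By (11), the resulting point $\bar w$ and value $u$ satisfy (4) with $P=P_K$. The proof in Section 4.3 now applies.

Finally, $\|y\|_b\le\|y\|_1$. So (11) gives $F+2P_K\|\cdot\|^2$ a supporting line at every point of each segment parallel to some $e_i-e_j$. Lemma A.3 therefore applies with $\Lambda=2P_K$. ∎

## D Proof of the lower bound

The reductions of Papadimitriou & Yannakakis (1991) from Max-3SAT to bounded-degree Max-Cut preserve gaps and have linear size. Under Gap-ETH, there are therefore constants $d_0\ge1$ and $\gamma_0,c_0\in(0,1)$ with the following property. No $O(2^{c_0n})$-time algorithm estimates, to within $\gamma_0n$, the maximum cut $\mathrm{MC}$ of every $n$-vertex graph of degree at most $d_0$. Fix a rational $0<\eta\le\gamma_0/(16d_0)$.

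**Examples.** Take such a graph with $n\ge h$. Add isolated vertices and split the vertices into $t=\lceil n/h\rceil$ groups of size $h$, so that $th\le2n$. Orient the edges, and let $\iota_u$ be the signed incidence vector of vertex $u$. For real $z$,

$$\Big\|\sum_uz_u\iota_u\Big\|^2=\sum_{\text{edges }uv}(z_u-z_v)^2\le2d_0\|z\|^2.\tag{12}$$

Choose a rational $\alpha>0$ with $1/4\le2d_0h\alpha^2\le1$. For each group $g$ and each $\sigma\in\{\pm1\}^g$, place $t$ examples outside $S$, each with the vector

$$f=\Big(\alpha\sum_{u\in g}\sigma_u\iota_u,\ \ e_g-\tfrac1t\mathbf 1\Big),\qquad\|f\|^2\le2.$$

Put $Q=t^2$, so there are $2^hQ$ outside examples. Let $S$ consist of $k=jQ$ examples with $f=0$.

**Training and target.** Each example has features $(1,f_i)$ and label 1. Write $\theta=(\theta_0,\theta')$, and split $\theta'=(\theta_1,\theta_2)$ according to the two blocks of $f$. Put $A=3+2/\eta$ and $\bar\theta=1/(1+\lambda)$, where $\lambda$ is a large integer fixed below. Define

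$$\ell_i(\theta)=\tfrac12(\theta_0+\langle f_i,\theta'\rangle-1)^2,\qquad r_0(\theta)=\tfrac\lambda2\|\theta\|^2,$$

$$R(\theta)=\lambda^2\big[2(\theta_0-\bar\theta)+(\theta_0-\bar\theta)^2+\|\theta_1\|^2+(A+2)\|\theta_2\|^2\big].$$

For weights $w$, put $\bar f=\sum_iw_if_i=(\bar f_1,\bar f_2)$, $\Sigma=\sum_iw_if_if_i^\top\preceq2I$ and $\varphi=\bar f^\top(\Sigma+\lambda I)^{-1}\bar f$. The normal equations give

$$\bar\theta-\theta_0=\frac{\lambda\varphi}{(1+\lambda)(1+\lambda-\varphi)},\qquad\theta'=\frac{\lambda}{1+\lambda-\varphi}\,(\Sigma+\lambda I)^{-1}\bar f.$$

Hence $\lambda^2(\bar\theta-\theta_0)=(1+O(1/\lambda))\|\bar f\|^2$ and $\|\lambda\theta'-\bar f\|=O(\|\bar f\|/\lambda)$, with absolute constants. Substituting into $R$ shows that $F(w)=\|\bar f_1\|^2-A\|\bar f_2\|^2+O(A\|\bar f\|^2/\lambda)$. Choose $\lambda\ge2$, depending only on $\eta$, so that for all $w$

$$\big|F(w)-\|\bar f_1\|^2+A\|\bar f_2\|^2\big|\le\eta\|\bar f\|^2.\tag{13}$$

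In particular $F(w_S)=0$, so $\Delta=F$.

All minimizers have norm at most $\sqrt3/\lambda$, so we take $\Theta$ to be the unit ball. The losses are quadratic and the features are bounded. Assumption 3.1 therefore holds with $m=2\lambda^2$ and with $a,\beta,\gamma,B$ depending only on $\eta$. This fixes $P_0$ and $B_0$.

**The regret encodes the cut.** Put $Y^2=4\alpha^2\,\mathrm{MC}/t^2$ with $Y\ge0$. A convex function on a cube is maximized at a vertex, so $Y$ is the maximum of $\alpha\|\sum_uz_u\iota_u\|$ over $\|z\|_\infty\le1/t$. By (12), $Y^2\le1/t$.

For the lower bound, fix a maximum cut. From each group, insert the $t$ examples whose signs agree with it. This $Q$-exchange has $\bar f_2=0$ and $\|\bar f_1\|=\tau_QY$. By (13),

$$\mathrm{Reg}_Q(S)\ge(1-\eta)\tau_Q^2Y^2.$$

For the upper bound, take $w\in\mathcal W_q$ with $1\le q\le Q$. Let $\tau_q\pi_g$ be its weight on group $g$, and put $\varrho=\|\pi-\mathbf 1/t\|$. Then $\|\bar f_2\|=\tau_q\varrho$. Also $\bar f_1=\tau_q\alpha\sum_uz_u\iota_u$, where $|z_u|\le\pi_g$ for $u\in g$. Clipping $z$ to $[-1/t,1/t]$ moves it by at most $\sqrt h\,\varrho$, so (12) gives $\|\bar f_1\|\le\tau_q(Y+\varrho)$. By (13),

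$$\frac{F(w)}{\tau_q^2}\le(1+\eta)(Y+\varrho)^2-(A-1)\varrho^2\le(1+3\eta)Y^2.$$

The last step uses $(Y+\varrho)^2\le(1+\eta)Y^2+(1+1/\eta)\varrho^2$, $\eta\le1$ and $A-1=2(1+1/\eta)$. Thus $\overline{\mathrm{Reg}}_Q(S)\le(1+3\eta)\tau_Q^2Y^2$.

**Conclusion.** Run the supposed algorithm with $\epsilon=\eta\tau_Q^2/t$. Its output satisfies $|U/\tau_Q^2-Y^2|\le4\eta/t$. This determines $\mathrm{MC}$ to within

$$\frac{t^2}{4\alpha^2}\cdot\frac{4\eta}t\le8d_0\eta\,th\le\gamma_0n.$$

For fixed $h$ and $j$, the instance is rational and has size $\mathrm{poly}(n)$, and $1/\epsilon=\mathrm{poly}(n)$. Moreover, $N/Q=j+2^h\le4^h$ and $D_Q/\epsilon=2P_0t/\eta$. The running time is therefore at most $2^{8cP_0n/\eta}\,\mathrm{poly}(n)$. For $c<c_0\eta/(8P_0)$, this contradicts Gap-ETH. ∎
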